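# A Short Proof that Equivariant Denoisers Predict Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph diffusion model with a permutation equivariant denoiser cannot in general copy its conditioning graph in one step. Laabid et al. (2024) showed that its best prediction from pure noise is the frequency of each node and edge label. We prove this theorem with a single chain of two equalities and one inequality. Predictions at positions of the same type have the same distribution, so any one of them can replace all the others in the expected loss. The proof covers every permutation invariant prior and uses no isomorphism classes, sums over permutations, or multiplicity counts. It also shows that the published edge formula needs a correction if diagonal entries are counted as edges.

## 1. Introduction

Retrosynthesis asks for reactants that yield a given product. Most atoms and bonds survive a reaction, so a generative model for this task should at least be able to reproduce the product. The main theorem of Laabid et al. (2024, Theorem 1) identifies an obstruction. When the target is a relabelled copy of the product and the input is pure noise, the optimal equivariant denoiser returns only the product's label frequencies.

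The difficulty is that a sample of noise need not be symmetric. An equivariant network can then predict different things at different nodes, and one must show that doing so never helps. The original proof divides the noise into isomorphism classes and sums over all relabellings within each class. We look instead at the distribution of one prediction.

In this note: **1) We give a short, self-contained proof of the theorem**, including attainment and uniqueness, for nodes and edges at once and for arbitrary atom mappings. **2) We determine the role of the diagonal** of the edge tensor. **3) We include a proof of the companion theorem on aligned denoisers**, using a standard argument for which we claim no novelty.

## 2. Related Work

The closest proof is that of Laabid et al. (2024, App. B.1). Like ours, it ends with Gibbs' inequality. The conference version (Laabid et al., 2025) states the same theorem and adds an informal explanation, which starts from the premise that the network learns to ignore its noisy input. In our proof this is a conclusion. Related optimality results use group averaging (Elesedy and Zaidi, 2021) or integration over orbits and a fundamental domain (Wang et al., 2023). Following Kamb and Ganguli (2025), Bechara et al. (2026) express optimal local equivariant denoisers as posteriors pooled over positions. Their formula for image patches reduces to label frequencies at full noise.

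Our starting point is a familiar symmetry principle. An equivariant map preserves the symmetries of its input, a fact known as Curie's principle (Smidt et al., 2021). This handles a prior concentrated on the blank graph, but says nothing about an asymmetric sample. We use its equally standard version for distributions (see Bloem-Reddy and Teh, 2020; Lawrence et al., 2025), and prove the one line of it that we need. Our contribution is to notice that this line replaces the whole orbit calculation. To our knowledge, the theorem has not been proved in this way before.

## 3. Methods

A graph $\mathbf X$ on $N$ nodes has a one-hot label $\mathbf X_s$ at each *position* $s$. Positions come in three *types*: nodes $i$, edges $(i,j)$ with $i\ne j$, and diagonal entries $(i,i)$. An absent bond has the label $\perp$. We regard a type as a set $S$ of positions and discard empty types. If the encoding does not use the diagonal, that type is omitted throughout.

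A permutation $\mathbf P$ of the nodes acts on pairs coordinatewise and on graphs by $(\mathbf P\mathbf X)_{\mathbf Ps}=\mathbf X_s$. It preserves types. Any position can be sent to any other of the same type by some permutation.

A *denoiser* is any function $D$ that takes a noisy graph $\mathbf X$ and a product $\mathbf Y$ and returns a probability vector $D(\mathbf X,\mathbf Y)_s$ at each position. It is *equivariant* if $D(\mathbf P\mathbf X,\mathbf Y)=\mathbf PD(\mathbf X,\mathbf Y)$ for all $\mathbf P$, that is,

$$
D(\mathbf P\mathbf X,\mathbf Y)_{\mathbf Ps}=D(\mathbf X,\mathbf Y)_s. \tag{1}
$$

*Identity reaction data* is a finite collection $\mathcal D$ of pairs $(\mathbf X_0,\mathbf Y)$ in which $\mathbf X_0$ is a permutation of $\mathbf Y$. This permutation, the atom mapping, may vary between pairs, as may $N$. At the final diffusion step $T$, the noisy graph $\mathbf X_T$ is drawn from a prior $q$ that depends on the pair only through $N$. The cross-entropy loss at this step is

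$$
\mathcal L(D)=\sum_{(\mathbf X_0,\mathbf Y)\in\mathcal D}\ \sum_s\ \mathbb E_{\mathbf X_T\sim q}\,H\big(\mathbf X_{0,s},\,D(\mathbf X_T,\mathbf Y)_s\big),
\qquad H(a,b)=-\sum_{k:\,a_k>0}a_k\log b_k. \tag{2}
$$

### 3.1. The optimum under permutation equivariance

The *marginal* of $\mathbf Y$ on a type $S$ is its vector of label frequencies,

$$
\hat{\mathbf y}^S=\frac1{|S|}\sum_{s\in S}\mathbf Y_s .
$$

**Theorem 1.** *(Optimal equivariant denoisers predict marginals) Let $q$ be permutation invariant and let $\mathcal D$ be identity reaction data. The minimum of $\mathcal L$ over equivariant denoisers is attained. An equivariant denoiser $D$ attains it if and only if*

$$
D(\mathbf X_T,\mathbf Y)_r=\hat{\mathbf y}^S\qquad\text{for every type }S\text{ and every }r\in S, \tag{3}
$$

*whenever $\mathbf Y$ occurs in $\mathcal D$ and $q(\mathbf X_T)>0$.*

The proof is in App. B.1. Informally, the denoiser faces the same random input from the viewpoint of every position in $S$. In expectation, it is therefore scored as though it had made one prediction for all the labels in $S$. The best such prediction is their average. Inputs outside the data or the support of $q$ do not enter the loss, so optimality cannot constrain them.

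**Relation to the published formula.** For nodes, (3) is the formula of Laabid et al. (2024). For edges, they write

$$
\hat{\mathbf y}^E_k=\sum_{i,j}\mathbf Y_{i,j,k}\Big/\sum_{i,j,k'}\mathbf Y_{i,j,k'}. \tag{4}
$$

If edges are pairs of distinct nodes, (4) is the edge marginal in (3), and Theorem 1 is exactly their theorem. If labelled diagonal entries are included, (4) mixes two types. Theorem 1 then shows that, for $N\ge2$, (4) is optimal only when the two marginals coincide. Sec. 4 gives a counterexample to this second reading.

### 3.2. Invariance under alignment

An *aligned* denoiser also receives an atom-mapping matrix $\mathbf M$, and the graphs $\mathbf X$ and $\mathbf Y$ may now differ in size. For all permutation matrices $\mathbf R,\mathbf Q$ of the respective sizes, and at every time step, it satisfies

$$
D(\mathbf R\mathbf X,\mathbf Q\mathbf Y,\mathbf R\mathbf M\mathbf Q^\top)=\mathbf RD(\mathbf X,\mathbf Y,\mathbf M). \tag{5}
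$$

Let $p$ be the law of the reverse process that it drives, as defined in App. A. The second theorem of Laabid et al. (2024) is as follows.

**Theorem 2.** *(The generated distribution respects alignment) If $D$ satisfies (5) and the prior is permutation invariant, then for all $\mathbf R$ and $\mathbf Q$,*

$$
p(\mathbf R\mathbf X_0\mid\mathbf Q\mathbf Y,\mathbf R\mathbf M\mathbf Q^\top)=p(\mathbf X_0\mid\mathbf Y,\mathbf M).
$$

The proof, in App. B.2, relabels an entire sampling trajectory at once.

## 4. Example and Comparison

**The diagonal.** Let $\mathbf Y$ consist of two carbon atoms joined by a single bond, with $\perp$ on the diagonal, and let $\mathcal D=\{(\mathbf Y,\mathbf Y)\}$. Labels are constant on each type, so the equivariant denoiser (3) has loss zero. Formula (4), applied to all four ordered pairs, gives probability $1/2$ to each of $\perp$ and the single bond, and has loss $4\log2$. The original proof asserts, after its Eq. (27), that permuting a pair of indices produces every pair equally often. This holds only within a type.

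**The two proofs.** Table 1 shows what the new argument removes.

*Table 1: Steps in the proof of Theorem 1.*

| Step | Laabid et al. (2024, App. B.1) | This note |
|---|---|---|
| Atom mappings | Preprocess them into identities | Leave them arbitrary |
| Noise | Split it into isomorphism classes | Leave it intact |
| Symmetry | Sum over all $N!$ permutations and move them onto the target | Use one permutation to compare two positions |
| Marginals | Count occurrences of nodes and pairs in that sum | Use linearity of $H$ in its first argument |
| Edges | Repeat the calculation | Already covered |
| Calculation before Gibbs' inequality | Eqs. (18)–(28) | The two equalities in (8) |

### 4.1. Conclusion

The form of the optimal equivariant denoiser follows from one fact: under invariant noise, its predictions are identically distributed within each type. The proof minimizes each type's contribution separately. It therefore also applies when the types carry different positive weights, as they do in the training loss of Laabid et al. (2024).

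# Appendices

App. A recalls Gibbs' inequality and defines the reverse process. App. B proves the two theorems.

## A. Details on the Loss and the Reverse Process

**Cross-entropy.** The function $H$ takes values in $[0,\infty]$ and is linear in its first argument under nonnegative combinations. For probability vectors $a$ and $b$, Gibbs' inequality states that

$$
H(a,b)\ge H(a,a),\qquad\text{with equality if and only if }b=a. \tag{6}
$$

Indeed, the left side is infinite if $b_k=0<a_k$ for some $k$. Otherwise, $\log u\le u-1$ gives

$$
H(a,a)-H(a,b)=\sum_{k:\,a_k>0}a_k\log\frac{b_k}{a_k}\le\sum_{k:\,a_k>0}(b_k-a_k)\le0 .
$$

Equality forces $b_k=a_k$ wherever $a_k>0$. These entries sum to one, so $b=a$.

**Reverse process.** This is needed only for Theorem 2. Given $c=(\mathbf Y,\mathbf M)$, a trajectory has probability

$$
p(\mathbf X_{0:T}\mid c)=q(\mathbf X_T)\prod_{t=1}^T\prod_s\kappa_{t,s}\big(\mathbf X_{t-1,s}\mid\mathbf X_{t,s},\,D(\mathbf X_t,c)_s\big). \tag{7}
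$$

The denoiser may depend on $t$, and the update rule $\kappa_{t,s}$ depends on $s$ only through its type. Laabid et al. (2024), building on Austin et al. (2021) and Vignac et al. (2023), use such a rule. It averages the one-position posterior of the forward process over the predicted clean label.

## B. Proofs of the Theoretical Results

### B.1. Proof that Optimal Equivariant Denoisers Predict Marginals

*Proof of Theorem 1.* Fix an equivariant $D$, a pair $(\mathbf X_0,\mathbf Y)\in\mathcal D$, a type $S$, and a position $r\in S$. Write $Z_s=D(\mathbf X_T,\mathbf Y)_s$, where $\mathbf X_T\sim q$.

For $s\in S$, choose a permutation $\mathbf P$ with $\mathbf Ps=r$. By (1), $Z_s=D(\mathbf P\mathbf X_T,\mathbf Y)_r$. Since $\mathbf P\mathbf X_T\sim q$, the vector $Z_s$ has the same distribution as $Z_r$. Hence

$$
\sum_{s\in S}\mathbb E\,H(\mathbf X_{0,s},Z_s)
=\sum_{s\in S}\mathbb E\,H(\mathbf X_{0,s},Z_r)
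=|S|\;\mathbb E\,H(\hat{\mathbf y}^S,Z_r)
\ \ge\ |S|\,H(\hat{\mathbf y}^S,\hat{\mathbf y}^S). \tag{8}
$$

The second equality is linearity, since the labels of $\mathbf X_0$ on $S$ are those of $\mathbf Y$ in another order. The inequality is (6), and it is tight exactly when $Z_r=\hat{\mathbf y}^S$ on the support of $q$.

The denoiser that always outputs $\hat{\mathbf y}^S$ on each type $S$ is equivariant, because permutations preserve types. It makes (8) tight for all pairs and types simultaneously. The loss is the sum of the left sides of (8) over pairs and types, so $D$ is optimal exactly when it also makes all of them tight. As $r$ was arbitrary, this is condition (3). ∎

### B.2. Proof that the Generated Distribution Respects Alignment

We use the change of variables on trajectories that Xu et al. (2022) applied to rigid motions.

*Proof of Theorem 2.* Put $c=(\mathbf Y,\mathbf M)$ and $c'=(\mathbf Q\mathbf Y,\mathbf R\mathbf M\mathbf Q^\top)$. Expand $p(\mathbf R\mathbf X_0,\dots,\mathbf R\mathbf X_T\mid c')$ and $p(\mathbf X_0,\dots,\mathbf X_T\mid c)$ using (7). The prior factors agree by invariance. By (5), the factor indexed by $(t,\mathbf Rs)$ in the first product has the same arguments as the factor indexed by $(t,s)$ in the second. It also uses the same update rule, since $\mathbf Rs$ and $s$ have the same type. The two trajectory probabilities are therefore equal.

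Now sum over $\mathbf X_1,\dots,\mathbf X_T$. Since $\mathbf R$ acts bijectively on graphs, we obtain $p(\mathbf R\mathbf X_0\mid c')=p(\mathbf X_0\mid c)$. ∎
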